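# A short proof of the Variable-share bound under delayed feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Variable-share algorithm competes with superexperts, which switch between experts, and its loss bound does not depend on the number of steps. Dzhamtyrova and Maple extended this bound to delayed feedback by adapting the analysis of Herbster and Warmuth, which modifies the superexpert and follows the transfer of weight over many steps. We replace this analysis with a single one-step inequality for a linear function of the weights. The proof is self-contained and gives the theorem in full. It also yields a smaller cost per switch, which we show to be the best possible for this algorithm.

## 1 Introduction

In prediction with expert advice, a learner combines the predictions of $N$ experts and tries to suffer little more loss than the best of them. The Aggregating Algorithm (AA) of Vovk [1] achieves this by reducing the weight of each expert exponentially in its loss. In applications such as anomaly detection, the outcomes often arrive late and in groups, called *packs*. The paper [2] extends the AA to this setting.

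When the data change with time, a more suitable competitor is a *superexpert*, which follows different experts on different segments. Herbster and Warmuth [3] introduced two algorithms for this problem. In Fixed-share, each expert passes a constant fraction of its weight to the others. In Variable-share, the fraction grows with the expert's current loss, and this removes the number of steps from the bound. Vovk [4] interprets tracking as the AA applied to a random sequence of experts, and a textbook treatment of both updates is given in [5, Section 5.2]. Dzhamtyrova and Maple [6] adapt both algorithms to packs and bound their cumulative average losses.

The bound for Fixed-share is easy, because it is enough to follow the weight along the superexpert. Fixed-share also keeps all normalised weights away from zero, which leads to bounds on arbitrary time intervals [7, 8]. Neither argument applies directly to Variable-share. An expert with zero loss passes on nothing, so the path of the superexpert can carry zero weight, and the normalised weights can be arbitrarily small.

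An argument that follows the weight along sequences of experts therefore has to allow for late switches. The proof in [6], like the one in [3], uses six lemmas (Lemmas 4–9 in [6]). It merges segments until each abandoned expert loses at least one unit on the next segment, and it bounds the cost of the merging. It then locates the step at which that unit of loss is reached, adds up the weight transferred until then, and controls the overshoot at the last step.

In this paper, we avoid these constructions by following a different quantity: the total weight plus a fixed multiple of the weight of one expert. This *potential* decreases only when that expert suffers loss, and the potentials of any two experts are within a constant factor of each other. We can therefore follow the given superexpert step by step, as for Fixed-share. The idea of treating each segment without reference to its past comes from the interval bounds for Fixed-share [7, 8]. We are not aware of an earlier use of this potential for Variable-share.

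## 2 Contributions

The main contribution is a short proof of the Variable-share bound, Theorem 2 of [6]. Lemma 2 below replaces the six lemmas mentioned above, and it uses only the convexity of the exponential function.

The second contribution is the exact cost of a switch. The new proof lowers this cost for all values of the parameters, and an example shows that it cannot be lowered further. The example is not needed for the upper bound.

We also prove the reduction from the learner's loss to the total weight, which is due to [1, 2], and the Fixed-share bound, Theorem 1 of [6], by the argument of [3]. These two proofs are not new. With them, both theorems of [6] are established here without relying on any cited result.

## 3 Framework

A *game* $\mathcal G=\langle\Omega,\Gamma,\lambda\rangle$ consists of an outcome space $\Omega$, a prediction space $\Gamma$ and a loss function $\lambda:\Omega\times\Gamma\to\mathbb R$. There are $N\ge2$ experts. Step $t$ contains a pack of $D_t\ge1$ predictions, and the learner need not know $D_t$ in advance.

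**Protocol 1 (Delayed feedback).** For $t=1,2,\dots$:

1. For $d=1,\dots,D_t$, the experts announce $\xi_{t,d}(1),\dots,\xi_{t,d}(N)\in\Gamma$, and then the learner announces $\gamma_{t,d}\in\Gamma$.
2. The outcomes $y_{t,1},\dots,y_{t,D_t}\in\Omega$ are revealed.

We write the average loss of expert $i$ at step $t$ and the *cumulative average loss* of the learner as

$$
\ell_t(i)=\frac1{D_t}\sum_{d=1}^{D_t}\lambda(y_{t,d},\xi_{t,d}(i)),
\qquad
L_T^{\mathrm{average}}=\sum_{t=1}^T\frac1{D_t}\sum_{d=1}^{D_t}\lambda(y_{t,d},\gamma_{t,d}).
$$

A *superexpert with $k$ switches* is a sequence of experts $\mathcal S=(i_1,\dots,i_T)$ in which $i_{t+1}\ne i_t$ for exactly $k$ values of $t$. It is denoted $\mathcal S_{T,N,k,\mathbf t,\mathbf e}$ in [6]. Its loss is

$$
L_T^{\mathrm{average}}(\mathcal S)=\sum_{t=1}^T\ell_t(i_t).
$$

## 4 Aggregating Algorithm with weight sharing

This section describes the part that the two algorithms have in common. Fix a learning rate $\eta>0$. A constant $C>0$ is *admissible* for $\eta$ if, for all predictions $\xi(1),\dots,\xi(N)$ and every probability vector $p$, some $\gamma\in\Gamma$ satisfies

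$$
\lambda(y,\gamma)\le-\frac C\eta\ln\sum_{i=1}^Np(i)e^{-\eta\lambda(y,\xi(i))}
\qquad\text{for all }y\in\Omega. \tag{1}
$$

For a mixable game one can take $C=1$ with a suitable $\eta$. Our upper bounds hold for any admissible $C$.

**Protocol 2 (Aggregation with weight sharing).** Set $\tilde w_0(i)=1/N$, and write $W_t=\sum_i\tilde w_t(i)$. For $t=1,2,\dots$:

1. For each $d$, choose $\gamma_{t,d}$ satisfying (1) with $\xi(i)=\xi_{t,d}(i)$ and $p(i)=\tilde w_{t-1}(i)/W_{t-1}$.
2. After the outcomes arrive, set
$$
w_t(i)=e^{-\eta\ell_t(i)}\,\tilde w_{t-1}(i). \tag{2}
$$
3. Given fractions $s_t(i)\in[0,1]$, set
$$
\tilde w_t(i)=(1-s_t(i))\,w_t(i)+\frac1{N-1}\sum_{j\ne i}s_t(j)\,w_t(j). \tag{3}
$$

The choice $s_t(i)=0$ gives the algorithm AAP-current of [2]. Since (3) only redistributes weight, we always have

$$
W_t=\sum_{i=1}^Nw_t(i). \tag{4}
$$

The next lemma reduces the analysis to a lower bound on $W_T$.

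**Lemma 1** (see [1, 2, 6])**.** *A learner following Protocol 2 satisfies*

$$
L_T^{\mathrm{average}}\le-\frac C\eta\ln W_T .
$$

## 5 Competing with superexperts

Fix a switching rate $\alpha\in(0,1)$. The algorithms of [6] are the instances of Protocol 2 with

$$
s_t(i)=\alpha\quad\text{(Fixed-share)},
\qquad
s_t(i)=1-(1-\alpha)^{\ell_t(i)}\quad\text{(Variable-share)}.
$$

We begin with Fixed-share, for which the losses may be unbounded.

**Theorem 1** (Theorem 1 in [6])**.** *Let $C$ be admissible for $\eta$. For every superexpert $\mathcal S$ with $k$ switches, Fixed-share satisfies*

$$
L_T^{\mathrm{average}}\le C L_T^{\mathrm{average}}(\mathcal S)
+\frac C\eta\left(\ln N+k\ln\frac{N-1}\alpha+(T-1-k)\ln\frac1{1-\alpha}\right).
$$

For Variable-share we define the potential of expert $i$ by

$$
\Phi_t(i)=W_t+K\,\tilde w_t(i),
\qquad\text{where}\quad K=\frac{(N-1)(e^\eta-1)}{\alpha}. \tag{5}
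$$

When another expert $j$ suffers loss, the total weight falls, but $j$ also passes some weight to $i$. The constant $K$ is chosen so that the second effect makes up for the first. This gives the main theorem.

**Theorem 2.** *Let $C$ be admissible for $\eta$, and let $\ell_t(i)\in[0,1]$ for all $t$ and $i$. For every superexpert $\mathcal S$ with $k$ switches, Variable-share satisfies*

$$
L_T^{\mathrm{average}}\le C\left(1+\frac1\eta\ln\frac1{1-\alpha}\right)L_T^{\mathrm{average}}(\mathcal S)
+\frac C\eta\bigl(\ln N+k\ln(1+K)\bigr). \tag{6}
$$

*In particular, it satisfies the bound of Theorem 2 in [6]:*

$$
L_T^{\mathrm{average}}\le C\left(1+\frac1\eta\ln\frac1{1-\alpha}\right)L_T^{\mathrm{average}}(\mathcal S)
+\frac C\eta\left(\ln N+k\Bigl(\eta+\ln\frac{N-1}{\alpha(1-\alpha)}\Bigr)\right). \tag{7}
$$

The last theorem shows that $\ln(1+K)$ cannot be replaced by a smaller number in (6).

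**Theorem 3.** *For all $N\ge2$, $\eta>0$ and $\alpha\in(0,1)$, there is a game with losses in $[0,1]$, for which $C=1$ is admissible, with the following property. For every $k$, there are experts' predictions and outcomes on which a superexpert with $k$ switches has zero loss, while Variable-share has*

$$
L_T^{\mathrm{average}}\ge\frac k\eta\ln(1+K).
$$

All proofs are given in the Appendix.

## 6 Conclusions

We have shown that Variable-share can be analysed one step at a time, in the same way as Fixed-share, once the weight of an expert is replaced by the potential (5). The delay enters only through Lemma 1, so the case $D_t=1$ also gives a short proof of the original bound of Herbster and Warmuth. The resulting cost per switch is the smallest one that holds for this algorithm over all games with losses in $[0,1]$.

## Appendix

**Proof of Lemma 1.** Fix $t$, and put

$$
D=D_t,\qquad p(i)=\frac{\tilde w_{t-1}(i)}{W_{t-1}},\qquad
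x_d(i)=e^{-\eta\lambda(y_{t,d},\xi_{t,d}(i))}.
$$

We use (2) and (4), then Hölder's inequality with $D$ equal exponents, and then (1):

$$
\frac{W_t}{W_{t-1}}
=\sum_{i}p(i)\prod_{d=1}^Dx_d(i)^{1/D}
\le\prod_{d=1}^D\Bigl(\sum_ip(i)x_d(i)\Bigr)^{1/D}
\le\exp\Bigl(-\frac{\eta}{CD}\sum_{d=1}^D\lambda(y_{t,d},\gamma_{t,d})\Bigr).
$$

Multiply over $t=1,\dots,T$, use $W_0=1$, and take logarithms. $\square$

**Proof of Theorem 1.** By (3), the weight $\tilde w_t(i_{t+1})$ is at least $(1-\alpha)w_t(i_t)$ if $i_{t+1}=i_t$, and at least $\frac{\alpha}{N-1}w_t(i_t)$ otherwise. Alternating these inequalities with (2) gives

$$
W_T\ge w_T(i_T)\ge\frac1N\Bigl(\frac\alpha{N-1}\Bigr)^k(1-\alpha)^{T-1-k}\,e^{-\eta L_T^{\mathrm{average}}(\mathcal S)}.
$$

Now apply Lemma 1. $\square$

This proof also allows the loss $+\infty$, as in the log-loss game. If $\mathcal S$ has finite loss, then every $W_t$ is positive, and otherwise there is nothing to prove.

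**Lemma 2.** *Let $\rho=(1-\alpha)e^{-\eta}$. Under the conditions of Theorem 2, for every step $t$ and every expert $i$,*

$$
\Phi_t(i)\ge\rho^{\ell_t(i)}\,\Phi_{t-1}(i).
$$

*Proof.* Substituting (3) and (4) into (5), we get

$$
\Phi_t(i)=\Bigl(1+K(1-\alpha)^{\ell_t(i)}\Bigr)w_t(i)
+\sum_{j\ne i}\Bigl(1+\frac{e^\eta-1}{\alpha}\,s_t(j)\Bigr)w_t(j).
$$

The coefficient of $w_t(i)$ is at least $(1+K)(1-\alpha)^{\ell_t(i)}$. For the other coefficients, convexity gives $b^x\le1+(b-1)x$ for $b>0$ and $x\in[0,1]$. Taking first $b=1-\alpha$ and then $b=e^\eta$, we obtain

$$
1+\frac{e^\eta-1}{\alpha}\,s_t(j)\ \ge\ 1+(e^\eta-1)\,\ell_t(j)\ \ge\ e^{\eta\ell_t(j)}.
$$

This factor cancels the update (2) of expert $j$. Since $\rho^{\ell_t(i)}\le1$, it follows that

$$
\Phi_t(i)\ \ge\ \rho^{\ell_t(i)}(1+K)\,\tilde w_{t-1}(i)+\sum_{j\ne i}\tilde w_{t-1}(j)\ \ge\ \rho^{\ell_t(i)}\,\Phi_{t-1}(i).\qquad\square
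$$

**Proof of Theorem 2.** Every potential $\Phi_t(i)$ lies between $W_t$ and $(1+K)W_t$. At a switch we therefore have $\Phi_t(i_{t+1})\ge\Phi_t(i_t)/(1+K)$. We start from $\Phi_0(i_1)=1+K/N\ge(1+K)/N$, apply Lemma 2 to expert $i_t$ at each step $t$, and divide by $1+K$ at each of the $k$ switches. This gives

$$
(1+K)\,W_T\ \ge\ \Phi_T(i_T)\ \ge\ \frac{1+K}{N}\cdot\frac{\rho^{L_T^{\mathrm{average}}(\mathcal S)}}{(1+K)^k}.
$$

Cancelling $1+K$ and applying Lemma 1 proves (6). Finally, $1<(N-1)/\alpha$ implies

$$
1+K<\frac{(N-1)e^\eta}{\alpha}<\frac{(N-1)e^\eta}{\alpha(1-\alpha)},
$$

so (7) follows. $\square$

**Proof of Theorem 3.** Let $\Omega=\{1,\dots,N\}$, let $\Gamma$ be the set of probability vectors on $\Omega$, and let

$$
\lambda(y,\gamma)=-\frac1\eta\ln\bigl(e^{-\eta}+(1-e^{-\eta})\gamma(y)\bigr)\in[0,1].
$$

For $C=1$, condition (1) says that $\gamma\ge\sum_ip(i)\xi(i)$ in every coordinate. Both sides are probability vectors, so the weighted average is the only solution, and it gives equality in (1). We take $D_t=1$ throughout. The proof of Lemma 1 then gives $L_T^{\mathrm{average}}=-\frac1\eta\ln W_T$.

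Let expert $i$ always predict the point mass at $i$, so that its loss is $0$ on outcome $i$ and $1$ on any other outcome. Let the outcomes form $k+1$ constant blocks of length $m$, with values $1,2,1,2,\dots$. The superexpert that follows the outcomes has $k$ switches and zero loss.

Consider a block with outcome $i$. Let $u$ be the weight of expert $i$, let $r$ be the total weight of the others, and put $a=\alpha/(N-1)$. One step of Variable-share acts as

$$
(u,r)\mapsto\bigl(u+ae^{-\eta}r,\ (1-a)e^{-\eta}r\bigr).
$$

Summing the geometric series, we see that as $m\to\infty$ the linear map given by the whole block converges to

$$
(u,r)\mapsto\Bigl(u+\frac{a\,r}{e^\eta-1+a},\ 0\Bigr)=\Bigl(u+\frac r{1+K},\ 0\Bigr).
$$

In the limit, the first block leaves a total weight strictly below $1$, all of it on expert $1$. Each later block starts with $u=0$, and so divides the total weight by $1+K$. Hence $W_T<(1+K)^{-k}$ for all sufficiently large $m$, which proves the theorem. $\square$
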